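# EXTRAPOLATED TIKHONOV REGULARIZATION OF BANG-BANG OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of a tracking problem for the Poisson equation with control bounds ±1. Suppose that the data are smooth and that the gradient of the optimal adjoint state does not vanish on its zero set. Then the regularized controls converge in $L^1$ with order exactly one in the regularization parameter $\alpha$. We prove that the states converge with order two, and that the adjoint states have a complete asymptotic expansion on the switching set. Consequently, extrapolating the adjoint states to $\alpha=0$ and taking the sign recovers the optimal control faster than any power of $\alpha$. A discrepancy principle with a sufficiently large threshold constant then attains the accuracy of the discretization with a parameter that decreases more slowly than every power of the discretization error. For planar problems with transversal crossings of the zero set and nondegenerate corners, we obtain every order below two.

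**Key words.** optimal control, bang-bang control, Tikhonov regularization, Richardson extrapolation, parameter choice rule

**AMS subject classifications.** 49K20, 49N45, 65B05, 65K15

**1. Introduction.** We consider the minimization of

$$\frac12\|Su-z\|_{L^2(\Omega)}^2 \tag{1.1}$$

over $U_{ad}:=\{u\in L^2(\Omega):\ -1\le u\le 1\text{ a.e.}\}$. Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain, $z\in L^2(\Omega)$ is given, and $y=Su\in H^1_0(\Omega)$ solves $-\Delta y=u$. The unique solution satisfies $u_0=-\operatorname{sign}p_0$ wherever the adjoint state $p_0=S(Su_0-z)$ is nonzero. In computations one replaces $S$ by a discrete operator $S_h$ and minimizes

$$\frac12\|S_hu-z\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.2}$$

over $U_{ad}$. We denote the solution by $u_{\alpha,h}$ and its adjoint state by $p_{\alpha,h}$.

Wachsmuth [14] selects $\alpha$ as the largest of the numbers $\alpha_j=2^{-j}\alpha_0$ for which a computable discrepancy is below a multiple of $\delta(h)^2$, where $\delta(h)$ is the discretization error. In the first example of [14] this gives $\alpha\sim h^2$, so the control is smoothed in a layer much thinner than a mesh cell. Two pieces of information remain unused. One consists of the solutions for the rejected parameters. The other is the bang-bang control $-\operatorname{sign}p_{\alpha,h}$, at which the support functional in the discrepancy is attained. This suggests two questions:

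1. How accurately can $u_0$ be recovered from the regularized solutions for $\alpha_0,\dots,\alpha_j$?
2. How large may $\alpha(h)$ be if all of them are used?

We first describe earlier work. Under the strongest usual form of the measure condition (Assumption 1.2 with $\kappa=1$), the known bounds for the regularization error in the control, the state and the adjoint state are all $O(\alpha)$; see Wachsmuth, Wachsmuth [16, 18] and von Daniels [5]. Discretization error estimates are given by Deckelnick, Hinze [7] for $\alpha=0$, and robustly in $\alpha$ by Wachsmuth [15] and von Daniels, Hinze [6]. They lead to the coupling $\alpha\sim\delta(h)$. Silva, Trélat [13] study the convergence of smooth regularizations for ordinary differential equations. The linearization of the unregularized optimality system is studied in Christof, Wachsmuth [4] and Wachsmuth, Wachsmuth [17].

Extrapolation in a regularization parameter is an old idea; for linear problems see Groetsch, King [8]. Closest to our use of it are Bach [2], who treats the smoothing of polyhedral functions in finite dimensions to any order, and Howison, Reisinger, Witte [9], who combine matched asymptotics with a Richardson step for penalized obstacle problems. For (1.1) there is an obstruction: stable linear extrapolation cannot raise the order of the controls in $L^1$ above one, or that of the adjoint states in $L^\infty$ above four (Proposition 3.3).

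We show that this obstruction does not affect the *zero set* of the adjoint state. Let $\hat p_{j,h}$ be the value at $\alpha=0$ of the polynomial in $\alpha$ that interpolates $p_{\alpha_0,h},\dots,p_{\alpha_j,h}$, and let $\hat u_{j,h}=-\operatorname{sign}\hat p_{j,h}$. For smooth data and a regular switching set (Assumption 1.3), Theorem 3.2 gives

$$\|\hat u_{j,h}-u_0\|_{L^1(\Omega)}\le c_N\,\alpha_j^N+c\,\delta(h)\qquad\text{for every }N .$$

This rests on Theorem 2.5, which provides a complete expansion of the adjoint state on the switching set and shows that the state error has exact order $\alpha^2$. In Theorem 3.4 we apply the discrepancy of [14], with a sufficiently large threshold constant, to $\hat u_{j,h}$. The resulting rule has error $O(\delta(h))$ and satisfies $\alpha(h)\ge c_\epsilon\delta(h)^\epsilon$ for every $\epsilon>0$. In contrast, $u_{\alpha,h}$ has this accuracy only if $\alpha=O(\delta(h))$.

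Assumption 1.3 excludes corners and switching sets that reach the boundary. In Section 4 we admit both in two dimensions, under nondegeneracy conditions, and prove every order below two. This covers Example 1 of [14].

**1.1. Notation.** We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. We set

$$p(u):=S(Su-z),\qquad p_h(u):=S_h^*(S_hu-z).$$

The solution of (1.2) with $S$ in place of $S_h$ is $u_\alpha$, and $y_\alpha:=Su_\alpha$, $p_\alpha:=p(u_\alpha)$. Throughout, $0<\alpha\le\alpha_0$. Positive constants $c$ may depend on $\Omega$, $z$ and $\alpha_0$, but not on $\alpha$, $j$ or the discretization.

**1.2. Assumptions and preliminary results.** The domain has a $C^\infty$ boundary, except in Section 4, where it may also be a convex polygon. Thus $S$ is self-adjoint and bounded from $L^2(\Omega)$ to $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$. Hence $(Sf)(x)=(G_x,f)$, where Green's function $G_x\in L^2(\Omega)$ depends continuously on $x\in\bar\Omega$. In particular,

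$$\|S^2f\|_\infty\le c\|Sf\|_2\le c\|f\|_1 . \tag{1.3}$$

The kernel $k(x,x')=(G_x,G_{x'})$ of $S^2$ is continuous, and it vanishes if either argument lies on $\partial\Omega$.

ASSUMPTION 1.1. *The operators $S_h$ are linear and bounded on $L^2(\Omega)$. There is $\delta(h)\in(0,1]$, tending to zero with $h$, such that $\|p_h(u)-p(u)\|_\infty\le\delta(h)$ for all $u\in U_{ad}$.*

For linear finite elements on quasi-uniform meshes of a smooth convex domain and bounded $z$, this holds with $\delta(h)$ of order $h^2$ up to logarithms; see [7, 12].

ASSUMPTION 1.2. *There is $\kappa\in(0,1]$ such that $\operatorname{meas}\{|p_0|\le\epsilon\}\le c\,\epsilon^\kappa$ for all $\epsilon>0$.*

For $u\in U_{ad}$ this gives $(p_0,u-u_0)=\int_\Omega|p_0||u-u_0|\ge\epsilon(\|u-u_0\|_1-2c\epsilon^\kappa)$. Choosing $\epsilon$ so that the bracket equals $\frac12\|u-u_0\|_1$, we obtain the familiar growth estimate (cf. [5, Lemma 8])

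$$(p(u),u-u_0)\ge(p_0,u-u_0)\ge c\|u-u_0\|_1^{1+1/\kappa}. \tag{1.4}$$

Our main hypothesis combines smoothness of the data with the standard sufficient condition for $\kappa=1$ from [7].

ASSUMPTION 1.3. *We have $z\in C^\infty(\bar\Omega)$, the function $p_0$ changes sign, and $\nabla p_0\neq0$ on $\Sigma:=\{x\in\bar\Omega:\ p_0(x)=0\}$.*

Here $p_0\in W^{4,q}(\Omega)$ for all finite $q$. The set $\Sigma$ is the disjoint union of $\partial\Omega$ and a compact hypersurface $\Gamma\subset\Omega$, the *switching set*. Moreover,

$$|p_0(x)|\ge c\operatorname{dist}(x,\Sigma), \tag{1.5}$$

so Assumption 1.2 holds with $\kappa=1$.

To obtain examples, take a smooth sign-changing $\psi$ that vanishes on $\partial\Omega$ and has no critical zero in $\bar\Omega$. The target $z=\Delta\psi-S\operatorname{sign}\psi$ gives $p_0=\psi$. All smooth targets close to it in $L^6(\Omega)$ satisfy Assumption 1.3. Indeed, $y_0=Su_0$ is the $L^2$-projection of $z$ onto a convex set that is bounded in $L^\infty(\Omega)$, so $z\mapsto p_0$ is continuous from $L^6(\Omega)$ to $C^1(\bar\Omega)$.

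Other constant bounds reduce to ±1 provided that the Tikhonov term is centered at their midpoint. Our proofs use this symmetry.

**1.3. Necessary optimality conditions.** The control $u_\alpha$ is characterized by

$$(\alpha u_\alpha+p_\alpha,u-u_\alpha)\ge0\qquad\forall u\in U_{ad}. \tag{1.6}$$

Equivalently, $u_\alpha=\pi_\alpha(p_\alpha)$, where

$$\pi_\alpha(t):=\operatorname{proj}_{[-1,1]}\Big(-\frac t\alpha\Big)=-\frac12\int_{-1}^1\operatorname{sign}(t-\alpha\xi)\,d\xi . \tag{1.7}$$

Likewise, $u_{\alpha,h}=\pi_\alpha(p_{\alpha,h})$.

LEMMA 1.4. *Let $p,e,v\in L^2(\Omega)$ satisfy $v=\pi_\alpha(p+e+S^2v)-\pi_\alpha(p)$. Then*

$$\|S^2v\|_\infty\le c\,\|\pi_\alpha(p+e)-\pi_\alpha(p)\|_1 .$$

*Proof.* Put $\rho=\pi_\alpha(p+e)-\pi_\alpha(p)$. Since $\pi_\alpha$ is nonincreasing, $(v-\rho,S^2v)\le0$. Hence $\|Sv\|_2\le\|S\rho\|_2$, and (1.3) gives the claim. ∎

**1.4. Regularization and discretization error estimates.** Estimates of the following type are known [15, 18]. We include a proof of the form we need.

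PROPOSITION 1.5. *Let Assumption 1.3 hold. Then*

$$\|u_\alpha-u_0\|_1\le c\,\alpha,\qquad\|p_\alpha-p_0\|_{C^1(\bar\Omega)}\le c\,\alpha^{1/2}. \tag{1.8}$$

*If Assumption 1.1 holds as well, then*

$$\|u_{\alpha,h}-u_\alpha\|_1+\|p_{\alpha,h}-p_\alpha\|_\infty\le c\,\delta(h). \tag{1.9}$$

*Proof.* By (1.4) and (1.6), $c\|u_\alpha-u_0\|_1^2\le\alpha\|u_\alpha-u_0\|_1$. This gives the first bound, and thus $\|u_\alpha-u_0\|_2\le c\alpha^{1/2}$. The second bound follows because $S^2$ maps $L^2(\Omega)$ to $H^4(\Omega)\subset C^1(\bar\Omega)$.

For small $\alpha$ and $|\xi|\le1$, the function $p_\alpha-\alpha\xi$ is therefore $C^1$-close to $p_0$. Its normal derivative is bounded away from zero in a fixed tube around $\Sigma$, and the function itself is bounded away from zero outside the tube. Hence $\operatorname{meas}\{|p_\alpha-\alpha\xi|\le\epsilon\}\le c\epsilon$, and (1.7) yields

$$\|\pi_\alpha(p_\alpha+e)-\pi_\alpha(p_\alpha)\|_1\le c\|e\|_\infty\qquad\forall e\in L^\infty(\Omega). \tag{1.10}$$

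For the remaining $\alpha$, (1.10) follows from the Lipschitz continuity of $\pi_\alpha$.

Now let $v=u_{\alpha,h}-u_\alpha$ and $e=p_{\alpha,h}-p(u_{\alpha,h})$. Then $p_{\alpha,h}=p_\alpha+e+S^2v$ and $\|e\|_\infty\le\delta(h)$. Lemma 1.4 and (1.10) bound the adjoint error. A second use of (1.10) bounds the control error. ∎

**2. Asymptotic expansion on the switching set.** Assumption 1.3 is in force throughout this section. By (1.7), $u_\alpha$ is an average of bang-bang controls that switch on level sets of $p_\alpha$. We take these level sets as unknowns, in the spirit of the partial hodograph transform [10], and construct them order by order in $\alpha$.

We use the Schauder theory of transmission problems; see [11, Chapter 3], or apply [1] after flattening and reflection. Let $B$ be a bounded smooth domain and $M\subset B$ a compact $C^{l,1/2}$ hypersurface without boundary, where $l\ge2$. "Piecewise" regularity means regularity on the closure of each component of $B\setminus M$.

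**(T)** *Let $A$ be a smooth, symmetric, positive definite matrix field on $\bar B$. If $f$ is piecewise $C^{l-2,1/2}$ and $\phi\in C^{l-1,1/2}(M)$, then the solution $w\in H_0^1(B)$ of*

$$\int_BA\nabla w\cdot\nabla v\,dx=\int_Bfv\,dx+\int_M\phi v\,ds\qquad\forall v\in H^1_0(B)$$

*is piecewise $C^{l,1/2}$, with norm bounded by a multiple of the norms of the data.*

LEMMA 2.1. *The hypersurface $\Gamma$ is of class $C^\infty$.*

*Proof.* By the implicit function theorem, $\Gamma$ is $C^{3,1/2}$. Suppose that it is $C^{l,1/2}$. Then $y_0$ is piecewise $C^{l,1/2}$ by (T). Let $\chi\in C_c^\infty(\Omega)$ equal one near $\Gamma$. Since $p_0$ is smooth away from $\Gamma$, the function $-\Delta(\chi\partial_ip_0)$ differs from $\chi\partial_i(y_0-z)$ by a smooth function. By (T), $\nabla p_0|_\Gamma$ is $C^{l,1/2}$. So is the unit normal $\nabla p_0/|\nabla p_0|$, and hence $\Gamma$ is $C^{l+1,1/2}$. ∎

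Let $\nu$ be $\nabla p_0/|\nabla p_0|$ on $\Gamma$ and the inner unit normal on $\partial\Omega$. Put $g:=\partial_\nu p_0$. We use coordinates $x=s+r\nu(s)$ with $s\in\Sigma$, write $f(s,r)$ for $f(x)$, and denote the Jacobian by $J$, so that $J(s,0)=1$. Choose $r_0>0$ such that these coordinates are valid for $|r|\le4r_0$ and $\partial_rp_0/g\ge\frac12$ at the points of $\bar\Omega$ with $|r|\le r_0$.

Extend $u_0$ by zero outside $\Omega$. Let $u^-$ and $u^+$ be its values for $r<0$ and $r>0$, and set

$$\omega:=u^--u^+,\qquad m(s,t):=(1-t)u^-+tu^+,\qquad\gamma_1:=-m/g\qquad(0\le t\le1).$$

Explicitly,

$$\begin{array}{lllll}
\text{on }\Gamma:&u^-=1,&u^+=-1,&\omega=2,&\gamma_1=(2t-1)/g,\\
\text{on }\partial\Omega:&u^-=0,&u^+=-\operatorname{sign}g,&\omega=\operatorname{sign}g,&\gamma_1=t/|g|.
\end{array}$$

A bar over a function denotes its mean over $t\in[0,1]$. Note that $\partial_t\gamma_1>0$ on $\Sigma$ and $\bar\gamma_1=0$ on $\Gamma$. Let

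$$X:=\{\eta\in C^\infty(\Sigma\times[0,1]):\ \eta(s,0)=0\text{ for }s\in\partial\Omega\}.$$

By a *profile* we mean a finite sum

$$\gamma(s,t,\alpha)=\alpha\gamma_1(s,t)+\sum_{l\ge2}\alpha^l\gamma_l(s,t),\qquad\gamma_l\in X .$$

We consider it for $0\le\alpha\le\alpha_*$, where $\alpha_*$ is small and depends on the profile. Then $|\gamma|\le r_0$, $\partial_t\gamma>0$ for $\alpha>0$, and $\gamma\ge0$ on $\partial\Omega$.

Let $U_{t,\alpha}$ be obtained from $u_0$ by moving its jump from $r=0$ to $r=\gamma(s,t,\alpha)$. Define

$$\tilde u_\alpha:=\int_0^1U_{t,\alpha}\,dt\in U_{ad},\qquad\tilde p_\alpha:=p(\tilde u_\alpha)=\int_0^1p(U_{t,\alpha})\,dt .$$

For $\phi\in C(\bar\Omega)$ we have

$$(\tilde u_\alpha-u_0,\phi)=\int_\Sigma\omega\int_0^1\int_0^{\gamma(s,t,\alpha)}(\phi J)(s,r)\,dr\,dt\,ds . \tag{2.1}$$

Moreover, $\|\tilde u_\alpha-u_0\|_2\le c\alpha^{1/2}$, so $\tilde p_\alpha\to p_0$ in $C^1(\bar\Omega)$.

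LEMMA 2.2. *For every profile there are functions $P^\pm(s,r,t,\alpha)$, jointly $C^\infty$ for $|r|\le r_0$, $s+r\nu\in\bar\Omega$ and $(t,\alpha)\in[0,1]\times[0,\alpha_*]$, such that*

$$p(U_{t,\alpha})(s,r)=P^\pm(s,r,t,\alpha)\qquad\text{if }\pm(r-\gamma(s,t,\alpha))\ge0 .$$

*Proof.* The region between $\partial\Omega$ and the displaced jump collapses as $t\alpha\to0$. We therefore work in an open ball $B$ containing $\bar\Omega$ and the tube $|r|\le4r_0$. Write $\lambda=(t,\alpha)$, and let $v_\lambda,w_\lambda\in H^1_0(B)$ solve

$$-\Delta v_\lambda=U_\lambda,\qquad-\Delta w_\lambda=v_\lambda .$$

Take $\chi\in C_c^\infty(-4r_0,4r_0)$ with $\chi=1$ on $[-2r_0,2r_0]$. For small $\alpha_*$, the map $(s,r)\mapsto(s,r+\chi(r)\gamma(s,\lambda))$, extended by the identity, is a diffeomorphism $\Phi_\lambda$ of $\bar B$. It satisfies $U_\lambda\circ\Phi_\lambda=u_0$.

The functions $v_\lambda\circ\Phi_\lambda$ and $w_\lambda\circ\Phi_\lambda$ solve problems of type (T) with the fixed interface $\Sigma$. The coefficients are jointly smooth in $(x,\lambda)$, and the right-hand sides are $u_0\det D\Phi_\lambda$ and $(v_\lambda\circ\Phi_\lambda)\det D\Phi_\lambda$. For every $l$, the operator $w\mapsto(f,\phi)$ in (T) is an isomorphism between Banach spaces that do not depend on $\lambda$. It depends smoothly on $\lambda$, and hence so does its inverse. Consequently, both pulled-back functions are jointly smooth in $(x,\lambda)$ on each side of $\Sigma$, up to $\Sigma$.

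Let $W^\pm(s,r,\lambda)$ be smooth extensions across $r=0$ of the two pieces of $w_\lambda\circ\Phi_\lambda$. For $|r|\le r_0$,

$$w_\lambda(s,r)=W^\pm(s,r-\gamma(s,\lambda),\lambda)\qquad\text{if }\pm(r-\gamma(s,\lambda))\ge0 .$$

On $\partial\Omega$ we have $r=0\le\gamma$, so only $W^-$ occurs there. The trace of $w_\lambda$ on $\partial\Omega$ is thus jointly smooth in $(s,\lambda)$. The same holds for $v_\lambda$.

The difference $H_\lambda:=p(U_\lambda)-w_\lambda$ solves

$$\Delta^2H_\lambda=\Delta z\ \text{ in }\Omega,\qquad H_\lambda=-w_\lambda,\quad\Delta H_\lambda=z+v_\lambda\ \text{ on }\partial\Omega .$$

These are two successive Dirichlet problems with jointly smooth data. So $H_\lambda(x)$ is jointly smooth up to $\partial\Omega$, and we may take $P^\pm=W^\pm(s,r-\gamma,\lambda)+H_\lambda(s,r)$. ∎

On the surface $r=\gamma(s,t,\alpha)$, the control $\tilde u_\alpha$ has the value $m(s,t)$. Optimality would require $\tilde p_\alpha=-\alpha m$ there. We therefore define the residual

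$$R(s,t,\alpha):=\tilde p_\alpha(s,\gamma(s,t,\alpha))+\alpha m(s,t).$$

Its linearization will turn out to be

$$L\eta:=g\eta+2K\bar\eta,\qquad(K\phi)(s):=\int_\Gamma k(s,s')\phi(s')\,ds' .$$

For $\eta$ independent of $t$, this is a form of the linearized bang-bang optimality system; cf. [4, 17].

LEMMA 2.3. *For every $f\in X$ there is $\eta\in X$ with $L\eta=f$.*

*Proof.* On $\partial\Omega$ we have $K\phi=0$, and we set $\eta=f/g$.

For $\phi\in L^2(\Gamma)$, let $v\in H^1_0(\Omega)$ solve the problem in (T) with $B=\Omega$, $M=\Gamma$, $A=I$ and no volume term. Then $K\phi=(Sv)|_\Gamma$ and $\int_\Gamma\phi K\phi\,ds=\|v\|_2^2\ge0$. As $g>0$ on $\Gamma$, the equation $(g+2K)\phi=\bar f$ has a solution $\phi\in L^2(\Gamma)$.

Since $v\in L^6(\Omega)$, we have $Sv\in W^{2,6}(\Omega)\subset C^{1,1/2}(\bar\Omega)$. Hence $\phi=(\bar f-2K\phi)/g\in C^{1,1/2}(\Gamma)$. If $\phi\in C^{l-1,1/2}(\Gamma)$ with $l\ge2$, two applications of (T) give $K\phi\in C^{l,1/2}(\Gamma)$. By induction, $\phi$ and $K\phi$ are smooth. Now $\eta:=(f-2K\phi)/g$ satisfies $\bar\eta=\phi$ and $L\eta=f$ on $\Gamma$. ∎

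LEMMA 2.4. *For every $N\ge1$ there is a profile with $R=O(\alpha^{N+1})$ uniformly in $(s,t)$. It satisfies $\|u_\alpha-\tilde u_\alpha\|_2\le c_N\alpha^N$ for small $\alpha$.*

*Proof. Step 1: smoothness of the residual.* Every profile is increasing in $t$. So Lemma 2.2 gives, with $\gamma=\gamma(s,t,\alpha)$,

$$R=\int_0^tP^+(s,\gamma,t',\alpha)\,dt'+\int_t^1P^-(s,\gamma,t',\alpha)\,dt'+\alpha m .$$

Hence $R$ is smooth up to $\alpha=0$. Also $R(s,0,\alpha)=0$ for $s\in\partial\Omega$, so all Taylor coefficients of $R$ at $\alpha=0$ belong to $X$.

*Step 2: induction.* Replace $\gamma$ by $\gamma+\alpha^l\eta$. By (2.1) with $\phi=k(x,\cdot)$ and the continuity of $k$, the value $\tilde p_\alpha(x)$ changes by

$$2\alpha^l\int_\Gamma k(x,s')\bar\eta(s')\,ds'+o(\alpha^l),$$

uniformly in $x$. The displacement of the point of evaluation contributes $\alpha^lg\eta+o(\alpha^l)$, since $\tilde p_\alpha\to p_0$ in $C^1(\bar\Omega)$. Thus $R$ changes by $\alpha^lL\eta+o(\alpha^l)$, uniformly in $(s,t)$.

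This computation also applies to the passage from $\gamma=0$, where $R=\alpha m$, to the profile $\alpha\gamma_1$. As $L\gamma_1=-m$, that profile has $R=o(\alpha)$, and hence $R=O(\alpha^2)$ by Step 1.

Suppose now that a profile has $R=\alpha^lf+O(\alpha^{l+1})$ with $l\ge2$ and $f\in X$. Choose $\eta\in X$ with $L\eta=-f$ by Lemma 2.3. The residual of $\gamma+\alpha^l\eta$ is $o(\alpha^l)$, and hence $O(\alpha^{l+1})$ by Step 1. This proves the first claim.

*Step 3: stability.* Define a function $e$ on $\Omega$ as follows. In the layer, put $e(s,\gamma(s,t,\alpha)):=R(s,t,\alpha)$. Continue $e$ constantly along the normals up to $|r|=r_0$, and put $e=0$ elsewhere. We claim that for small $\alpha$

$$\tilde u_\alpha=\pi_\alpha(\tilde p_\alpha-e). \tag{2.2}$$

In the layer, both sides equal $m$. At $r=\gamma(s,1,\alpha)$ we have $\tilde p_\alpha-e=\alpha\operatorname{sign}g$, and $\partial_r\tilde p_\alpha$ has the sign of $g$. So both sides equal $u^+$ for $\gamma(s,1,\alpha)\le r\le r_0$. In the same way, both equal $u^-$ for $s\in\Gamma$ and $-r_0\le r\le\gamma(s,0,\alpha)$. Outside the tube, $|p_0|\ge c$ and both sides equal $u_0$.

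By (2.2), $(\alpha\tilde u_\alpha+\tilde p_\alpha-e,u_\alpha-\tilde u_\alpha)\ge0$. Adding (1.6) with $u=\tilde u_\alpha$ gives

$$\alpha\|\tilde u_\alpha-u_\alpha\|_2^2+\|S(\tilde u_\alpha-u_\alpha)\|_2^2\le(e,\tilde u_\alpha-u_\alpha).$$

Therefore $\|\tilde u_\alpha-u_\alpha\|_2\le\|e\|_2/\alpha\le c_N\alpha^N$. ∎

THEOREM 2.5. *Let Assumption 1.3 hold.*

(a) *The errors $\|y_\alpha-y_0\|_2$ and $\|p_\alpha-p_0\|_\infty$ are bounded above and below by positive multiples of $\alpha^2$ for small $\alpha$.*

(b) *There are $q_2,q_3,\ldots\in C^\infty(\Gamma)$ such that for every $N\ge2$ and all $\alpha\le\alpha_0$*

$$\Big\|p_\alpha-\sum_{l=2}^{N-1}\alpha^lq_l\Big\|_{L^\infty(\Gamma)}\le c_N\,\alpha^N . \tag{2.3}$$

*Proof.* It suffices to consider $N\ge3$. Take the profile from Lemma 2.4.

(a) Let $\phi\in H^2(\Omega)\cap H^1_0(\Omega)$. In (2.1) we write

$$\int_0^\gamma\phi J\,dr=\gamma\,\phi(s,0)+\int_0^\gamma(\gamma-r)\,\partial_r(\phi J)\,dr .$$

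By the trace theorem, $r\mapsto\partial_r(\phi J)(\cdot,r)$ is continuous with values in $L^2$ on each component of $\Sigma$, and it is bounded by $c\|\phi\|_{H^2}$. Furthermore, $|\gamma|\le c\alpha$, $\bar\gamma_1=0$ on $\Gamma$, and $\phi=0$ on $\partial\Omega$. Together with Lemma 2.4, this gives $|(u_\alpha-u_0,\phi)|\le c\alpha^2\|\phi\|_{H^2}$ and

$$\frac{(u_\alpha-u_0,\phi)}{\alpha^2}\to T\phi:=\int_\Gamma\Big(2\bar\gamma_2\phi+\frac{\partial_r(\phi J)}{3g^2}\Big)ds+\int_{\partial\Omega}\frac{\partial_\nu\phi}{6g|g|}\,ds . \tag{2.4}$$

Test functions supported near $\partial\Omega$ show that $T\ne0$. Taking $\phi=Sf$ with $f\in L^2(\Omega)$, we see that $\alpha^{-2}(y_\alpha-y_0)$ is bounded in $L^2(\Omega)$ and converges weakly to some $\dot y\ne0$. Since $S:L^2(\Omega)\to C(\bar\Omega)$ is compact and injective, $\alpha^{-2}(p_\alpha-p_0)$ converges uniformly to $S\dot y\ne0$.

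(b) On $\Gamma$, the smooth function $\gamma/\alpha$ equals $(2t-1)/g$ at $\alpha=0$. By the implicit function theorem, for small $\alpha$ it has a unique zero $t^*(s,\alpha)\in(0,1)$, which is smooth in $(s,\alpha)$. Lemma 2.2 gives

$$\tilde p_\alpha(s,0)=\int_0^{t^*(s,\alpha)}P^+(s,0,t,\alpha)\,dt+\int_{t^*(s,\alpha)}^1P^-(s,0,t,\alpha)\,dt .$$

The right-hand side is smooth in $(s,\alpha)$ up to $\alpha=0$. Moreover, $\|p_\alpha-\tilde p_\alpha\|_\infty\le c_N\alpha^N$ by Lemma 2.4. Taylor's theorem now yields an expansion of $p_\alpha|_\Gamma$ with remainder $O(\alpha^N)$.

The coefficients of such an expansion are unique, so they do not depend on $N$. Those of order zero and one vanish by (a). For $\alpha$ bounded away from zero, (2.3) holds after enlarging $c_N$. ∎

REMARK 2.6. In general $q_2\ne0$. Since the functions $p_\alpha$ are uniformly Lipschitz, $-\operatorname{sign}p_\alpha$ then has an $L^1$-error of exact order two, so higher orders require more than rounding.

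To see that $q_2\ne0$ occurs, note that $q_2(s)=T(k(s,\cdot))$. The term of order $\alpha^2$ in $R$ gives $g\gamma_2+\frac12\gamma_1^2\partial_r^2p_0+q_2=0$ on $\Gamma$. If $q_2=0$, the first integral in (2.4) is thus determined by $p_0$ near $\Gamma$. Suppose that $g>0$ on $\partial\Omega$. Let $\psi>0$ be smooth, equal to one near $\Gamma$, and equal to a constant $a$ on $\partial\Omega$. The smooth target $z+\Delta((\psi-1)p_0)$ has optimal adjoint state $\psi p_0$. For $\phi=k(s,\cdot)$, the second integral in (2.4) is positive by Hopf's lemma, and it is proportional to $a^{-2}$. Hence $q_2$ vanishes for at most one value of $a$.

**3. Extrapolation and parameter choice rule.** With $\alpha_j=2^{-j}\alpha_0$, we define

$$\hat p_{j,h}:=\sum_{i=0}^jw_{ji}\,p_{\alpha_i,h},\qquad w_{ji}:=\prod_{\substack{0\le l\le j\\ l\ne i}}\frac{\alpha_l}{\alpha_l-\alpha_i},\qquad\hat u_{j,h}:=-\operatorname{sign}\hat p_{j,h}. \tag{3.1}$$

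All available levels are used, so no extrapolation order has to be chosen. The weights have the stability property known from Romberg integration; cf. [3].

LEMMA 3.1. *We have $\sum_iw_{ji}=1$ and $\sum_iw_{ji}\alpha_i^l=0$ for $1\le l\le j$. For every $\mu\ge0$ there is $c_\mu$, independent of $j$, such that*

$$\sum_{i=0}^j|w_{ji}|\,\alpha_i^\mu\le c_\mu\,\alpha_j^\mu .$$

*Proof.* The identities express the exactness of Lagrange interpolation. With $d=|l-i|$, the factors of $w_{ji}$ have modulus $(1-2^{-d})^{-1}$ for $l<i$ and $2^{-d}(1-2^{-d})^{-1}$ for $l>i$. Since $\prod_{d\ge1}(1-2^{-d})>0$, we get $|w_{ji}|\le c\,2^{-(j-i)(j-i+1)/2}$. It remains to insert $\alpha_i=2^{j-i}\alpha_j$ and sum. ∎

The discrepancy of [14, 16] makes sense for any admissible control:

$$I_h(u):=\max_{v\in U_{ad}}(p_h(u),u-v)=\int_\Omega\big(p_h(u)\,u+|p_h(u)|\big)\,dx .$$

For $u=u_{\alpha,h}$, this is the quantity $I_{\alpha,h}$ of [14, Lemma 2.1]. Evaluating it costs one state solve and one adjoint solve.

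THEOREM 3.2. *Let Assumptions 1.1 and 1.3 hold. There are constants $c$ and $\tau_0$, and for every $N$ a constant $c_N$, such that for all $j$ and $h$*

$$\|\hat u_{j,h}-u_0\|_1\le c_N\,\alpha_j^N+c\,\delta(h),\qquad I_h(\hat u_{j,h})\le c_N\,\alpha_j^{2N}+\tau_0\,\delta(h)^2 .$$

*Proof.* Both left-hand sides are uniformly bounded. After enlarging $c_N$, we may therefore assume that $N\ge2$ and that $j\ge N$ is large.

Let $\hat p_j:=\sum_iw_{ji}p_{\alpha_i}$. This function vanishes on $\partial\Omega$. On $\Gamma$, the weights annihilate the polynomial in (2.3). Lemma 3.1, Theorem 2.5 and Proposition 1.5 thus give

$$\|\hat p_j\|_{L^\infty(\Sigma)}\le c_N\alpha_j^N,\qquad\|\nabla(\hat p_j-p_0)\|_\infty\le c\alpha_j^{1/2},\qquad\|\hat p_{j,h}-\hat p_j\|_\infty\le c\delta(h).$$

The segment from $x\in\Omega$ to a nearest point of $\Sigma$ lies in $\bar\Omega$. Integrating along it and using (1.5), we find for large $j$

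$$|\hat p_{j,h}-p_0|\le\epsilon+c\alpha_j^{1/2}\operatorname{dist}(\cdot,\Sigma)\le\epsilon+\tfrac12|p_0|,\qquad\epsilon:=c_N\alpha_j^N+c\delta(h).$$

Hence $\hat u_{j,h}=u_0$ wherever $|p_0|>2\epsilon$. This proves $\|\hat u_{j,h}-u_0\|_1\le c\epsilon$.

By (1.3) and Assumption 1.1, it follows that $\|p_h(\hat u_{j,h})-p_0\|_\infty\le c\epsilon$. The integrand of $I_h(\hat u_{j,h})$ therefore vanishes outside a set $\{|p_0|\le c\epsilon\}$, and it is at most $c\epsilon$ on that set. Thus $I_h(\hat u_{j,h})\le c\epsilon^2$, with $c$ independent of $N$. ∎

The next result shows that taking the sign in (3.1) is essential. It also shows that an expansion like (2.3) cannot hold uniformly on $\Omega$ for $N>4$.

PROPOSITION 3.3. *Let Assumption 1.3 hold. Let $u=\sum_ia_iu_{\beta_i}$ be a finite combination with $\beta_i\in[\alpha,\alpha_0]$, $\sum_ia_i=1$ and $\sum_i|a_i|\le M$. Then, with $c_M>0$,*

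$$\|u-u_0\|_1\ge c_M\,\alpha,\qquad\Big\|\sum_ia_ip_{\beta_i}-p_0\Big\|_\infty\ge c_M\,\alpha^4 .$$

*Proof.* By (1.7) and (1.8), $\|\nabla u\|_\infty\le cM/\alpha$. For $s\in\Gamma$, one of the values ±1 differs from $u(s)$ by at least one. On the corresponding side of $\Gamma$, and within distance $c_M\alpha$ of $s$, the function $u-u_0$ has one sign and modulus at least $\frac12$. Integration along the normals gives the first bound.

For fixed $s$, this region contains a ball whose radius is proportional to $\alpha$. Test $\Delta^2(p(u)-p_0)=u-u_0$ with a nonnegative bump function scaled to that ball. Since $p(u)=\sum_ia_ip_{\beta_i}$, this gives the second bound. ∎

We now fix $\tau>0$ and use the parameter choice rule

$$j(h):=\min\big\{j\ge0:\ \min\big(I_h(\hat u_{j,h}),\,I_h(u_{\alpha_j,h})\big)\le\tau\,\delta(h)^2\big\},\qquad\alpha(h):=\alpha_{j(h)}. \tag{3.2}$$

The rule returns the candidate with the smaller discrepancy, which we call $u_h$. Without the first candidate, (3.2) is the dyadic rule of [14].

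THEOREM 3.4. *Let Assumption 1.1 hold. The constants below may depend on $\tau$.*

(a) *For every $\tau>0$, the index $j(h)$ is finite. Under Assumption 1.2,*

$$\|u_h-u_0\|_1\le c\,\delta(h)^\kappa .$$

(b) *Let Assumption 1.3 hold, and let $\tau>\tau_0$. Then for every $\epsilon>0$*

$$\|u_h-u_0\|_1\le c\,\delta(h),\qquad\alpha(h)\ge c_\epsilon\,\delta(h)^\epsilon .$$

*In particular, $j(h)=o(|\log\delta(h)|)$ as $h\to0$.*

(c) *Under Assumption 1.3, every $\alpha\le\alpha_0$ satisfies $\alpha\le c\,(\|u_{\alpha,h}-u_0\|_1+\delta(h))$. In particular, the rule without the candidate $\hat u_{j,h}$ selects $\alpha\le c\,\delta(h)$.*

*Proof.* (a) By (1.7),

$$I_h(u_{\alpha,h})=\int_\Omega|p_{\alpha,h}|\,(1-|p_{\alpha,h}|/\alpha)_+\,dx\le\frac\alpha4\operatorname{meas}\Omega .$$

So $j(h)$ is finite. Let $E=\|u_h-u_0\|_1$. By (1.4), Assumption 1.1 and $\delta(h)\le1$,

$$cE^{1+1/\kappa}\le I_h(u_h)+\delta(h)E\le\tau\delta(h)^{1+\kappa}+\delta(h)E .$$

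Young's inequality gives $E\le c\delta(h)^\kappa$.

(b) The error bound is (a) with $\kappa=1$. The lower bound is trivial if $j(h)=0$. Otherwise the test in (3.2) fails at $j(h)-1$, and Theorem 3.2 gives

$$(\tau-\tau_0)\,\delta(h)^2<c_N\,(2\alpha(h))^{2N}.$$

Now take $N\ge1/\epsilon$.

(c) The inequality follows from Proposition 3.3 with $u=u_\alpha$ and from (1.9). If $I_h(u_{\alpha,h})\le\tau\delta(h)^2$, the argument in (a) shows that $\|u_{\alpha,h}-u_0\|_1\le c\delta(h)$. ∎

REMARK 3.5. The constant $\tau_0$ depends on the problem. It need not be known if $\delta(h)$ overestimates the error in Assumption 1.1 by a factor that tends to infinity, however slowly. Theorem 3.2 can then be applied with the smaller bound, and (b) follows for every $\tau>0$ and small $h$.

**4. Switching sets with crossings.** If the switching set reaches a smooth part of $\partial\Omega$, then $\nabla p_0$ vanishes there. We now admit such points, together with interior crossings and corners.

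ASSUMPTION 4.1. *Let $n=2$, and let $\Omega$ be smooth or a convex polygon. For every $\theta\in(0,1)$ the following hold.*

(i) *Assumption 1.2 is satisfied with $\kappa=\theta$.*

(ii) *Near each zero of $p_0$ in $\bar\Omega$ other than a vertex, there are $C^{2,\theta}$ coordinates $\xi$, centered at that zero, in which $p_0=\pm\xi_1$ or $p_0=\xi_1\xi_2$. At boundary points, $\Omega$ corresponds to $\xi_1>0$.*

(iii) *Near each vertex, $S1\le c_\theta|p_0|^\theta$.*

For smooth data, a simple zero of $\partial_\nu p_0$ on $\partial\Omega$ satisfies (ii). Indeed, $p_0\in C^{3,\theta}(\bar\Omega)$, and one takes $\xi_1=\operatorname{dist}(\cdot,\partial\Omega)$ and $\xi_2=p_0/\xi_1$.

THEOREM 4.2. *Let Assumptions 1.1 and 4.1 hold, and let $\epsilon\in(0,1)$. Then $\|p_\alpha-p_0\|_\infty\le c_\epsilon\alpha^{2-\epsilon}$. If $\alpha_j\ge\delta(h)$, then*

$$\|\hat u_{j,h}-u_0\|_1+\|{-\operatorname{sign}p_{\alpha_j,h}}-u_0\|_1\le c_\epsilon\big(\alpha_j^2+\delta(h)\big)^{1-\epsilon}.$$

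*Proof.* Fix $\theta$ close to one. Constants may depend on $\theta$. Put

$$\rho:=\pi_\alpha(p_0)-u_0=\operatorname{sign}(p_0)\,(1-|p_0|/\alpha)_+ .$$

We first show that

$$\|S^2\rho\|_\infty\le c\,\alpha^{\theta+\theta^2}. \tag{4.1}$$

It suffices to do so for small $\alpha$. We have $(S^2\rho)(x)=(\rho,\phi)$ with $\phi=SG_x$. In two dimensions, $G_x\ge0$ is bounded in every $L^q(\Omega)$, $q<\infty$, uniformly in $x$. Hence $\phi$ is uniformly bounded in $C^{1,\theta}$ away from the vertices. By Hölder's inequality,

$$0\le\phi(x')=\int_\Omega G_{x'}G_x\le\Big(\int_\Omega G_{x'}\Big)^\theta\Big(\int_\Omega G_{x'}G_x^{1/(1-\theta)}\Big)^{1-\theta}\le c\,(S1)(x')^\theta .$$

Split $(\rho,\phi)$ by a smooth partition of unity subordinate to finitely many of the neighborhoods in (ii) and (iii). By (i) and (iii), a vertex contributes at most $c\alpha^{\theta^2}\alpha^\theta$.

Every other piece has the form $\int\rho F\,d\xi$ over a square or half-square centered at the origin, where $F$ is bounded in $C^{1,\theta}$. In the case of a half-square, $F(0,\xi_2)=0$. We then extend $F$ and $\rho$ oddly in $\xi_1$, which preserves the regularity of $F$ and doubles the integral.

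If $p_0=\pm\xi_1$, then $\rho$ is odd in $\xi_1$. We may replace $F$ by its odd part, which is bounded by $c|\xi_1|$. If $p_0=\xi_1\xi_2$, we may replace $F$ by the part that is odd in both variables. That part vanishes on both axes, so it is bounded by $c|\xi_1||\xi_2|^\theta$. In either case the integrand is at most $c\alpha^\theta$ and is supported in a set of measure at most $c\alpha^\theta$. This proves (4.1).

Now let $\alpha\ge\delta(h)$, and put

$$v=u_{\alpha,h}-\pi_\alpha(p_0),\qquad e=S^2\rho+p_{\alpha,h}-p(u_{\alpha,h}).$$

Then $p_{\alpha,h}=p_0+e+S^2v$ and $\|e\|_\infty\le c\alpha^{\theta+\theta^2}+\delta(h)\le c\alpha$. By (i),

$$\|\pi_\alpha(p_0+e)-\pi_\alpha(p_0)\|_1\le\frac{\|e\|_\infty}\alpha\operatorname{meas}\{|p_0|\le\alpha+\|e\|_\infty\}\le c\,\alpha^{\theta-1}\|e\|_\infty .$$

Lemma 1.4 therefore gives $\|p_{\alpha,h}-p_0\|_\infty\le c\alpha^{\theta-1}(\alpha^{\theta+\theta^2}+\delta(h))$. Since $\theta<1$ is arbitrary and $\alpha^2+\delta(h)\le c\alpha$, we obtain

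$$\|p_{\alpha,h}-p_0\|_\infty\le c_\epsilon\big(\alpha^2+\delta(h)\big)^{1-\epsilon/2}. \tag{4.2}$$

The same argument with $S_h=S$ and $\delta=0$ proves the bound for $p_\alpha$.

By Lemma 3.1, the bound (4.2) with $\alpha=\alpha_j$ also holds for $\hat p_{j,h}$. Finally, $-\operatorname{sign}p=u_0$ wherever $|p_0|>\|p-p_0\|_\infty$. An application of (i) with $\kappa=1-\epsilon/2$ completes the proof. ∎

We do not know whether an order above two can be reached under Assumption 4.1. Theorem 4.2 justifies the a priori choice $\alpha\sim\delta(h)^{1/2}$ in this setting, but it does not assert that (3.2) stops there.

**4.1. Example.** In Example 1 of [14], after the source term is absorbed into the target, one has

$$\Omega=(0,1)^2,\qquad p_0=-\frac1{8\pi^2}\sin(2\pi x_1)\sin(2\pi x_2).$$

Condition (i) holds because $\operatorname{meas}\{|p_0|\le\epsilon\}\le c\,\epsilon|\log\epsilon|$ for small $\epsilon$. At the crossings, suitable multiples of the two sine factors are coordinates as in (ii).

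For (iii), let $b=\sin(\pi x_1)\sin(\pi x_2)$. Then $|\nabla b|^2\ge2\pi^2b(1-b)$, and hence

$$-\Delta b^\theta=2\pi^2\theta\,b^\theta+\theta(1-\theta)b^{\theta-2}|\nabla b|^2\ge2\pi^2\theta(1-\theta).$$

The maximum principle gives $S1\le c_\theta b^\theta$, and $b\le c|p_0|$ near the vertices.

Thus Theorem 4.2 applies. If $\delta(h)$ is of order $h^2$ up to logarithms, then already for $\alpha\sim h$ the control $-\operatorname{sign}p_{\alpha,h}$ has $L^1$-error $O(h^{2-\epsilon})$ for every $\epsilon>0$.

The computations in [14], which use $\alpha\sim h^2$, are consistent with this weak dependence of the adjoint state on $\alpha$. Tables 3.1 and 3.2 there differ on one mesh, on which $\alpha$ is halved. This changes the control error by about 8% and the adjoint error by about 0.04%.

REFERENCES

[1] S. AGMON, A. DOUGLIS, AND L. NIRENBERG, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II*, Comm. Pure Appl. Math., 17 (1964), pp. 35–92.

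[2] F. BACH, *On the effectiveness of Richardson extrapolation in machine learning*, arXiv:2002.02835, 2020.

[3] R. BULIRSCH, *Bemerkungen zur Romberg-Integration*, Numer. Math., 6 (1964), pp. 6–16.

[4] C. CHRISTOF AND G. WACHSMUTH, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim., 81 (2020), pp. 23–62.

[5] N. VON DANIELS, *Tikhonov regularization of control-constrained optimal control problems*, Comput. Optim. Appl., 70 (2018), pp. 295–320. Numbering as in arXiv:1704.05797.

[6] N. VON DANIELS AND M. HINZE, *Variational discretization of a control-constrained parabolic bang-bang optimal control problem*, J. Comput. Math., 38 (2020), pp. 14–40.

[7] K. DECKELNICK AND M. HINZE, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl., 51 (2012), pp. 931–939.

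[8] C. W. GROETSCH AND J. T. KING, *Extrapolation and the method of regularization for generalized inverses*, J. Approx. Theory, 25 (1979), pp. 233–247.

[9] S. HOWISON, C. REISINGER, AND J. H. WITTE, *The effect of non-smooth payoffs on the penalty approximation of American options*, arXiv:1008.0836.

[10] D. KINDERLEHRER AND L. NIRENBERG, *Regularity in free boundary problems*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 4 (1977), pp. 373–391.

[11] O. A. LADYZHENSKAYA AND N. N. URAL'TSEVA, *Linear and Quasilinear Elliptic Equations*, Academic Press, New York, 1968.

[12] A. H. SCHATZ AND L. B. WAHLBIN, *On the quasi-optimality in $L_\infty$ of the $\mathring H^1$-projection into finite element spaces*, Math. Comp., 38 (1982), pp. 1–22.

[13] C. SILVA AND E. TRÉLAT, *Smooth regularization of bang-bang optimal control problems*, IEEE Trans. Automat. Control, 55 (2010), pp. 2488–2499.

[14] D. WACHSMUTH, *Adaptive regularization and discretization of bang-bang optimal control problems*, Electron. Trans. Numer. Anal., 40 (2013), pp. 249–267.

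[15] D. WACHSMUTH, *Robust error estimates for regularization and discretization of bang-bang control problems*, Comput. Optim. Appl., 62 (2015), pp. 271–289.

[16] D. WACHSMUTH AND G. WACHSMUTH, *Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints*, Control Cybernet., 40 (2011), pp. 1125–1158.

[17] D. WACHSMUTH AND G. WACHSMUTH, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829, 2025.

[18] G. WACHSMUTH AND D. WACHSMUTH, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.
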